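# Asymptotic Optimality of Static Protection Levels for Dynamic Capacity Allocation in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs from several classes arrive at a facility with a fixed daily capacity, and each job must at once be promised one of the next $S$ days or be rejected. A static protection level policy gives a job the earliest day whose remaining capacity exceeds a number that depends only on the class of the job and on how far away the day is. We prove that these policies are asymptotically optimal among all nonanticipating policies in heavy traffic, and we give a formula for the limiting cost. In our regime, $S$ grows, the daily arrivals are bounded and i.i.d. with mean within $O(1/S)$ of the capacity, the rejection penalties are of order $S$, and the planning horizon is much longer than $S^2$. Jobs are either divisible or small relative to the daily capacity. The number of classes is fixed but arbitrary. The holding cost of each class can be any nondecreasing function of the scaled delay that is continuous at zero, so convexity is not needed. The protection levels that we construct are not nested, and we do not obtain a rate of convergence.

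---

A clinic or a plant that promises service dates in advance has to keep track of a whole calendar. Whether a job should get an early day, a late day or no day at all depends on the bookings already made for every day in the booking horizon, and the resulting dynamic program is far too large to solve. Protection levels are a popular way around this difficulty. One fixes a table with one number for each class of jobs and each number of days ahead, and offers a job the earliest day whose remaining capacity exceeds the corresponding number.

Erdelyi and Topaloglu (2009) tune such a table by stochastic approximation and prove convergence to the stationary points of the expected cost. In their experiments, protection levels that are retuned five times over the planning horizon come within 4.08% of a lower bound on the optimal cost. Gerchak, Gupta and Henig (1996) also observe small gaps in a two class model, although they show that protection levels need not be optimal. These papers leave open how good the policy class itself is. There is reason for doubt. With nonlinear holding costs, the delay that a class should receive depends on the total backlog. With nonconvex costs, a class may have to be divided between a short and a long delay, in proportions that also depend on the backlog. Rejections should fall on the cheapest class, whichever class caused the congestion. A protection level policy computes none of these quantities, since it only compares the load of one day with one constant.

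In this paper, we show that a fixed table can nevertheless do all of this in heavy traffic. The idea is to let each class book only in certain windows of the booking horizon, with protection levels that fall with the distance inside each window. A class with a long backlog then fills the days to a greater height. As these days approach, their loads carry this information to the classes that book at shorter distances. Small amounts of capacity released close to the day of service carry information in the opposite direction. We arrange the windows so that the calendar is attracted to a prescribed one dimensional family of shapes, and we choose this family to be nearly optimal.

Several lines of work are related to ours. Protection levels originate in single leg revenue management, where they are optimal under the classical assumptions; see Littlewood (1972) and Brumelle and McGill (1993). Arlotto, Liang, Liu and Wei (2026) combine them with budget ratio control to get constant optimality gaps for a single resource. For advance scheduling, Patrick, Puterman and Queyranne (2008) use approximate dynamic programming. Truong (2015) finds an optimal policy for two classes when one of them must be served on the day of arrival. Wang, Truong and Bank (2018) give competitive guarantees for a multiclass model with rewards, and Shirani Faradonbeh (2021) develops an asymptotic analysis of multiclass advance scheduling. To our knowledge, there is no earlier proof that static protection levels attain the optimal heavy traffic cost with several classes and general holding costs.

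Our lower bound uses known ideas from queueing control. Van Mieghem (1995) distributes the workload among the classes at least cost when the delay costs are convex. Ata and Olsen (2009) and Akan, Ata and Olsen (2012) handle convex-concave costs in lead time quotation through convex hulls. Plambeck, Kumar and Harrison (2001) and Atar and Shifrin (2014) reject the cheapest class at a workload threshold, and the underlying Brownian control problem goes back to Harrison and Taksar (1983). The policies in these papers observe the congestion and respond to it explicitly. What is new here is that a static table attains the same kind of bound.

We make three contributions. 1) In the regime described in the abstract, we prove that the best static protection levels and the optimal dynamic policy have the same limiting cost. 2) We construct nearly optimal protection levels explicitly. They use the arrival distribution only through the limiting class means and one rejection threshold. 3) We prove a deterministic tracking result for these protection levels. It holds from every initial calendar and for every bounded arrival sequence whose partial sums stay close to their nominal values.

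Section 1 gives the model and the main theorem. Section 2 proves a lower bound for all policies. Section 3 constructs the protection levels, Section 4 establishes the tracking result, and Section 5 completes the proof of the theorem. Section 6 concludes. A local stability estimate is deferred to the appendix.

## 1 CAPACITY ALLOCATION PROBLEM AND MAIN RESULT

We use the model of Erdelyi and Topaloglu (2009), with the daily capacity normalized to 1. There are $N$ classes, a planning horizon of $T$ days and a booking horizon of $S$ days. On day $t$, calendar day $t+s-1$ is at *distance* $s$. Its *load* $X_t(s)\in[0,1]$ is the amount booked on it by the start of day $t$. The initial state $X_1$ is arbitrary. We write $\|\cdot\|$ for the $\ell_1$ norm.

On day $t$, we observe the arrivals $d_{it}$ of each class $i$. We book an amount $u_{ist}\ge 0$ of them at distance $s$, keeping all loads at most 1, and reject the rest. The next state is given by $X_{t+1}(s)=X_t(s+1)+\sum_i u_{i,s+1,t}$ for $s<S$ and $X_{t+1}(S)=0$. A unit of class $i$ costs $h_i(s/S)$ if it is booked at distance $s$ and $b_i$ if it is rejected. A policy $\pi$ can be randomized and can depend on the whole past. We let $J(\pi)$ be its total expected cost divided by $T$.

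The policy with protection levels $\lambda\in[0,1]^{N\times S}$ books

$$u_{ist}=\min\Big\{d_{it}-\sum_{s'<s}u_{is't},\ \Big[1-\lambda_{is}-X_t(s)-\sum_{j<i}u_{jst}\Big]^+\Big\}. \tag{1}$$

We let $J^*=\inf_\pi J(\pi)$ and $J^{PL}=\inf_\lambda J(\lambda)$. Apart from small perturbations used for smoothing, the second problem is the one to which Erdelyi and Topaloglu (2009) apply stochastic approximation.

We consider a sequence of problems with $S\to\infty$. The horizon $T$, the penalties and the arrival distribution can depend on $S$, whereas $N$ and the functions $h_i$ are fixed. Letting $A_t=\sum_i d_{it}$, we assume the following.

(A.1) The vectors $(d_{1t},\dots,d_{Nt})$ are i.i.d. over $t$ and lie in $[0,\bar d]^N$ for a fixed $\bar d$. We have $\mathbb E\{d_{it}\}\to\mu_i>0$, $S(\mathbb E\{A_t\}-1)\to\theta\in\mathbb R$ and $\mathrm{Var}(A_t)\to\sigma^2>0$. In particular, $\sum_i\mu_i=1$.

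(A.2) Each $h_i:[0,1]\to[0,\infty)$ is nondecreasing and continuous at zero, with $h_i(0)=0$.

(A.3) We have $b_i/S\to\beta_i>0$, and the classes are labeled so that $\beta:=\beta_N=\min_i\beta_i$.

(A.4) We have $T/S^2\to\infty$.

This is the usual heavy traffic scaling, under which the backlog fluctuates on the scale of the booking horizon. The condition $h_i(0)=0$ is a normalization, since subtracting a constant from both $h_i$ and $b_i$ affects all policies equally. Assumption (A.2) allows linear, exponential and concave costs, as well as fixed charges for missing waiting time targets. The costs of different classes need not be ordered.

To describe the limiting cost, let

$$g_i(p)=\inf_{0\le x\le1}\{h_i(x)-px\},\qquad F(w)=\sup_{p\ge0}\Big\{pw+\sum_i\mu_i\,g_i(p)\Big\},\quad w\in[0,1]. \tag{2}$$

We interpret $F(w)$ as the least holding cost per day when the backlog is $wS$. We have $0\le F(w)\le\sum_i\mu_ih_i(w)$. The function $F$ is nondecreasing, convex and lower semicontinuous, so it is continuous on $[0,1]$. With $\psi(w)=e^{2\theta w/\sigma^2}$, let

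$$v^*=\min_{0<x\le1}\ \frac{\int_0^xF(w)\psi(w)\,dw+\tfrac12\beta\sigma^2\psi(x)}{\int_0^x\psi(w)\,dw}. \tag{3}$$

The ratio is positive and continuous, and it diverges as $x\to0$. Thus the minimum is attained at some $x^*>0$, and $v^*>0$.

**Theorem 1** *Under (A.1)-(A.4), we have*

$$\lim_{S\to\infty}J^{PL}=\lim_{S\to\infty}J^*=v^*.$$

*Furthermore, for every $\varepsilon_0>0$ there is an integer $c_0$ with the following property. For any integers $c=c(S)\ge c_0$, there are protection levels $\lambda$ that are multiples of $1/c$ and satisfy $\limsup_{S\to\infty}J(\lambda)\le v^*+\varepsilon_0$.*

The second statement covers indivisible jobs. If a day holds $c$ whole jobs, then the arrivals and the initial loads are multiples of $1/c$, and (1) never splits a job. Integer protection levels are therefore asymptotically optimal when $c\to\infty$, however slowly.

## 2 A LOWER BOUND FOR ALL POLICIES

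We begin with the Bellman equation of the one dimensional control problem behind (3).

**Lemma 2** *There is a continuously differentiable $U:[0,1]\to[0,\beta]$ with $U(0)=0$ and $U(x^*)=\beta$ such that $G=F+\theta U+\frac12\sigma^2U'-v^*$ is nonnegative on $[0,1]$ and zero on $[0,x^*]$.*

**Proof** Let

$$\tilde U(x)=\frac{2}{\sigma^2\psi(x)}\int_0^x(v^*-F(w))\,\psi(w)\,dw.$$

Then $F+\theta\tilde U+\frac12\sigma^2\tilde U'=v^*$. By (3), we have $\tilde U\le\beta$, with equality at $x^*$. Since $F$ is nondecreasing, the integral is unimodal in $x$, so $\tilde U\ge0$ on $[0,x^*]$. Let $U(w)=\tilde U(\min\{w,x^*\})$. If $x^*<1$, then $x^*$ is an interior maximizer of $\tilde U$ and $\tilde U'(x^*)=0$. Hence $U$ is continuously differentiable and $G(w)=F(w)-F(x^*)\ge0$ for $w>x^*$. $\square$

Let $w_t=\|X_t\|/S$, let $R_t$ be the amount rejected on day $t$, and let $I_t$ be the capacity that expires unused on day $t$. For any process $\{Z_t\}$, write $\langle Z\rangle=T^{-1}\sum_{t=1}^T\mathbb E\{Z_t\}$. Let $r=S\langle R\rangle$. We use the next identity for both the lower and the upper bound.

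**Lemma 3** *Uniformly over all policies, we have $S\langle I\rangle=r-\theta+o(1)$ and*

$$\langle F(w)\rangle+\beta r=v^*+\langle G(w)\rangle+S\langle U(w)I\rangle+S\langle(\beta-U(w))R\rangle+o(1)(1+r). \tag{4}$$

**Proof** We have $S(w_{t+1}-w_t)=A_t-1+I_t-R_t$. Summing over $t$ and using (A.1) and (A.4) gives the first claim. The terms on the right side are bounded and $U'$ is uniformly continuous, so Taylor's formula gives

$$S^2\int_{w_t}^{w_{t+1}}U(w)\,dw=S\,U(w_t)(A_t-1+I_t-R_t)+\tfrac12U'(w_t)(A_t-1)^2+O(I_t+R_t)+o(1).$$

The left sides sum to $O(S^2)=o(T)$, and $A_t$ is independent of $w_t$. Therefore

$$\langle\theta U(w)+\tfrac12\sigma^2U'(w)\rangle+S\langle U(w)(I-R)\rangle=o(1)(1+r).$$

This is (4), by the definition of $G$. $\square$

**Proposition 4** *We have $\liminf_{S\to\infty}J^*\ge v^*$.*

**Proof** It suffices to consider policies whose costs are bounded along a subsequence, so that $r$ is bounded. The penalty cost per day is at least $\beta r-o(1)$. The three averages on the right side of (4) are nonnegative. It remains to show that the holding cost per day is at least $\langle F(w)\rangle-o(1)$.

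Fix $P$, and define $F_P$ as in (2) with $p$ restricted to $[0,P]$. By Dini's theorem, $F_P\to F$ uniformly as $P\to\infty$. Divide the planning horizon into blocks of $D=\lceil S^{3/2}\rceil$ days and ignore the final incomplete block. For a block that starts on day $t_0$, let $p$ be the smallest maximizer in the definition of $F_P(w_{t_0})$.

A unit of class $i$ booked at distance $s$ costs at least $g_i(p)+ps/S$, where $-P\le g_i(p)\le0$. This unit is counted in $\|X_t\|$ on fewer than $s$ days. Bookings made before the block contribute at most $S^2$ to the sum of $\|X_t\|$ over the block. Thus the holding cost of the block is at least

$$\sum_{t\in\text{block}}\Big[\sum_ig_i(p)\,d_{it}+p\,w_t\Big]-PS.$$

Since $p$ is known at the start of the block, replacing $d_{it}$ with $\mu_i$ changes the expectation by $o(D)$. After this replacement, the term in brackets is at least $F_P(w_t)-2P|w_t-w_{t_0}|$. Finally,

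$$S\,\mathbb E|w_t-w_{t_0}|\le O\big(\sqrt D+D/S\big)+\sum_{t'\in\text{block}}\mathbb E\{I_{t'}+R_{t'}\}.$$

Since $\langle I+R\rangle=O(1/S)$, the average of $\mathbb E|w_t-w_{t_0}|$ over all days is $O(\sqrt D/S+D/S^2)=o(1)$. As $S/D\to0$, the holding cost per day is at least $\langle F_P(w)\rangle-o(1)$. We let $P\to\infty$. $\square$

## 3 CONSTRUCTING THE PROTECTION LEVELS

By (4), we need a policy that idles only when $w_t$ is near zero, rejects only class $N$ and only when $w_t$ is near $x^*$, keeps $w_t$ from rising much above $x^*$, and pays about $F(w_t)$ per day in holding costs.

An informal example shows the mechanism. Suppose that there are two classes, that class $i$ may fill a day at distance $s$ up to an increasing limit $k_i(s)$, and that the classes currently book at distances $s_1<s_2$. Then class 1 receives $k_1(s_1)-k_2(s_2)$ units of capacity per day. If the leftover $1-k_1(s_1)$ is released to class 2 just before it expires, then no capacity is lost. The system is in balance on the curve $k_1(s_1)-k_2(s_2)=\mu_1$, which we can shape through the limits. The construction below extends this mechanism to many classes, to classes that overtake each other, and to classes that are divided between two delays.

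### 3.1 TARGET ALLOCATIONS

Fix a large integer $n$ and divide $(0,1]$ into the *cells* $((y-1)/n,y/n]$ for $y=1,\dots,n$. An *allocation* spreads each rate $\mu_i$ over cells $2,\dots,n$. We compute its mean delay and its cost by assigning the delay $y/n$ to cell $y$.

For each class $i$, take the lower convex hull of the points $(y/n,h_i(y/n))$ for $y=2,\dots,n$. Start with all classes in cell 2, and go through the edges of all the hulls in order of increasing slope. For each edge, gradually *shift* the whole class from the cell at its left end to the cell at its right end. The mean delay rises continuously from $2/n$ toward 1. We stop strictly inside a shift, at a mean delay in $(x^*-2/n,\,x^*-1/n)$. Let $Q$ be the number of shifts, the last of which is partial.

Every allocation on this path with mean delay $w$ has cost at most

$$F(w+1/n)+\max_ih_i(2/n). \tag{5}$$

To see this, let $p\ge0$ be the slope of the current edge. Each class uses only cells that minimize $h_i(y/n)-py/n$. For any $x\in[0,1]$, the choice $y=\max\{2,\lfloor nx\rfloor\}$ shows that this minimum is at most $h_i(x)-px+h_i(2/n)+p/n$. Taking the infimum over $x$, summing with weights $\mu_i$ and adding $pw$ gives (5).

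### 3.2 WINDOWS AND MOVES

We choose disjoint closed intervals of positive length, called *windows*, and number them $1,\dots,L$ from near to far. Each window is owned by one class. Window 1 starts at 0, and no other window endpoint is the endpoint of a cell.

- Cell 1 contains window 1, owned by class 1. It is followed by $Q$ windows called *rungs*, placed so that rung $Q$ is the nearest and rung 1 is the farthest. Rung $q$ is owned by the class of shift $q$, with one exception in Case 3 below.
- Each other cell contains $N$ *main* windows, owned by classes $1,\dots,N$ in this order.
- After its main windows, cell $n$ contains one *spare* window, owned by the class of the last shift.

A *plan* assigns a flow $f_\ell\ge0$ to each window so that the flows of class $j$ sum to $\mu_j$. Let $Y_\ell=\sum_{\ell'\ge\ell}f_{\ell'}$, with $Y_{L+1}=0$. This is the intended load of a day that has passed through window $\ell$. A window is *active* if $f_\ell>0$. The farthest active window of a class is its *front* window, and its other active windows are *rear* windows.

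A *move* gradually transfers flow from a source window $\ell'$ to a farther window $\ell''$ with the same owner. It increases $Y_\ell$ for $\ell'<\ell\le\ell''$ and changes no other $Y_\ell$. We say that it *raises* these windows.

Fix a small $\delta>0$. The initial plan puts a flow of $2\delta$ in each window of cell 1, and the rest of each class in its main window in cell 2. Suppose that shift $q$ takes a class from its main window $\ell'$ to its main window $\ell''$. For $q<Q$, we carry out this shift by three moves.

(i) Move $\delta$ from rung $q$ to $\ell'$.

(ii) Move all the flow from $\ell'$ to $\ell''$.

(iii) Move the remaining $\delta$ from rung $q$ to $\ell''$.

For $q=Q$, let $i$ be the shifted class and let $a$ be the front window of class $N$ just before this shift. The *partial move* transfers the amount of the partial shift from $\ell'$ to $\ell''$. There are three cases. Their purpose is to make class $N$ the one that eventually overflows.

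**Case 1** If $i=N$ or $\ell'<a<\ell''$, then we make move (i) and the partial move.

**Case 2** If $a>\ell''$, then we make move (i) and the partial move, and then move $\delta$ from $\ell''$ to the spare window.

**Case 3** If $a<\ell'$, then we let class $N$ own rung $Q$. We move $\delta$ from rung $Q$ to $a$. We next move $\delta$ from $a$ to a main window of class $N$ between $\ell'$ and $\ell''$, which exists by the ordering of the main windows. We then make the partial move.

For small $\delta$, all these moves are feasible and no move of the last shift empties its source.

During the moves of shift $q$, the farthest rear window in cell 1 is rung $q$. The only rear window outside cell 1 is the source of the current move, if that source lies outside cell 1. There are two exceptions: $\ell'$ is also a rear window during the last move of Case 2, and so is $a$ during the last move of Case 3. The following properties can now be read off the list of moves.

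(P.1) During a move, its source is the farthest rear window and its destination is a front window. In particular, no rear window is raised.

(P.2) A window stops being a front window only by becoming the source of a move, and the preceding move raises it.

(P.3) If a move empties its source, then the next move raises that window.

(P.4) If a class owns the farthest rear window in cell 1, or a rear window outside cell 1, then the current move raises its front window. The last move raises the front window of class $N$.

### 3.3 MILESTONES AND BOOKING LIMITS

Cut each move into finitely many pieces of size at most $\delta$. The plans at the midpoints of the pieces are the *milestones* $f^1,\dots,f^M$, with loads $Y^m_\ell$. Each milestone has a *buffer class*. This is the moving class if $m<M$, and class $N$ if $m=M$. In either case, the current move raises the front window of the buffer class.

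We give each window a height $\bar Y_\ell$. If $\ell$ is never active, then $\bar Y_\ell=0$. If $\ell$ is ever a rear window, then $\bar Y_\ell$ is the value of $Y_\ell$ at those times, which is constant by (P.1). The remaining windows are the final front windows. For these, let $\bar Y_\ell=Y_\ell^M$ if the owner is class $N$, and $\bar Y_\ell=1$ otherwise.

We now define a *booking limit* $k(\cdot)$ on the windows. On the windows in cell 1, and on those that are never active, $k=\bar Y_\ell$. In particular, $k=1$ on window 1. On any other window, $k$ rises continuously from 0 at the near end to $\bar Y_\ell$ at the far end, alternating between stretches with a common positive slope and flat stretches. There is a final flat stretch at height $\bar Y_\ell$. There is also one at height $Y_\ell^m$ for each milestone $m$ at which $\ell$ is the front window of the buffer class. There are no other flat stretches. The protection levels are

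$$\lambda_{is}=\begin{cases}1-\lfloor c\,k(s/S)\rfloor/c&\text{if }s/S\text{ is in a window owned by class }i\\ 1&\text{otherwise,}\end{cases} \tag{6}$$

where $c$ is a positive integer. We also allow $c=\infty$, which means no rounding.

At a given milestone, write $j\to j'$ if class $j'$ owns the farthest active window that is nearer than the front window of class $j$. Thus class $j'$ is the next class to book on the days that class $j$ has just filled.

**Lemma 5** *At each milestone $m$, every active window $\ell$ has a marker $\xi_\ell^m$ with $k(\xi^m_\ell)=Y^m_\ell$ such that the following statements hold.*

*(S.1) In a rear window, the marker is the far end.*

*(S.2) If $\ell$ is inactive and nearer than the front window of its owner, then $\bar Y_\ell=0$ or $\bar Y_\ell<Y^m_\ell$.*

*(S.3) In the front window of a class other than the buffer class, the marker is interior to a stretch with positive slope. For the buffer class, it is interior to a flat stretch if $m<M$. If $m=M$, then it is the far end, and $k=0$ on all farther windows of class $N$.*

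*(S.4) Following the arrows from any class leads to the buffer class.*

**Proof** Statement (S.1) follows from the definition of $\bar Y_\ell$. By (P.1), a window as in (S.2) receives no flow later. Hence it is never active or has been emptied, and in the latter case (P.3) gives $Y^m_\ell>\bar Y_\ell$.

For the buffer class, (S.3) holds by construction. Let $\ell$ be the front window of another class. We claim that $0<Y_\ell^m<\bar Y_\ell$. If $\ell$ later becomes a rear window, then this follows from (P.2). If $\ell$ is the final front window of class $N$, then $m<M$ and it follows from (P.4). Otherwise, $Y_\ell^m\le1-2\delta<\bar Y_\ell$. Next, $Y_\ell$ is nondecreasing along the moves, and it is strictly increasing around each milestone that creates a flat stretch in $\ell$. Thus $Y^m_\ell$ is not the height of a flat stretch, which proves (S.3).

For (S.4), consider the classes whose front windows are raised by the current move. By (P.1), the arrows pass through these front windows from far to near and then reach the source, which belongs to the moving class. These classes therefore form a cycle, and it contains the buffer class. Starting from any class, the arrows lead to nearer and nearer front windows until they reach a rear window. No front window is in cell 1, so this rear window is one of those in (P.4). Its owner is on the cycle. $\square$

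The *profile* of milestone $m$ is the state

$$B^m(s)=\sum_{\ell\text{ active}}f^m_\ell\,\mathbf 1\big(s<\lfloor\xi^m_\ell S\rfloor\big).$$

Letting $\bar w^m=\sum_\ell f_\ell^m\xi_\ell^m$, we have $\|B^m\|/S=\bar w^m+O(1/S)$. For a window $\ell$ of class $i$ in cell $y$, let $H_\ell=h_i(y/n)$, which bounds the unit cost of booking in $\ell$.

For fixed $n$, the number $L$ does not depend on $\delta$, and every milestone is within $O(\delta)$ of an allocation in Section 3.1. Every marker is within $1/n$ of the right end of its cell. Given $\varepsilon>0$, we can therefore use (5), (A.2) and the uniform continuity of $F$ to choose first $n$ and then $\delta$ so that, for all $m$,

$$\sum_\ell H_\ell f^m_\ell\le F(\bar w^m)+\varepsilon,\qquad L\delta\max_\ell H_\ell\le\varepsilon,\qquad H_\ell\le\varepsilon\ \text{ in cells 1 and 2}, \tag{7}$$

$$\bar w^1\le\varepsilon,\qquad|\bar w^m-\bar w^{m-1}|\le\varepsilon\ \ (m>1),\qquad\bar w^m\le x^*,\qquad\bar w^M\ge x^*-\varepsilon. \tag{8}$$

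We fix such a design. From here on, $C$ denotes a positive constant that depends only on the design and on $\bar d$, and that can change from line to line.

## 4 TRACKING THE MILESTONES

In this section, we show that the calendar becomes approximately comparable with every profile, in the sense that it lies almost entirely below it or almost entirely above it. The arguments are deterministic. Deducing heavy traffic behavior from attraction on a shorter time scale is the approach of Bramson (1998). The cancellation of discrepancies of opposite signs is familiar from couplings of particle systems; see Liggett (1976). The first lemma is an instance of an observation by Crandall and Tartar (1980).

**Lemma 6** *If $X_t$ and $Z_t$ evolve under the same protection levels and the same arrivals, then $\|[X_t-Z_t]^+\|$ is nonincreasing in $t$.*

**Proof** Append the unbooked amounts of the classes to the state. Rule (1) is a sequence of steps, each of which acts on an unbooked amount $q$ and a load $x$ with a limit $k$ by

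$$(q,x)\mapsto\big(\,[q-[k-x]^+]^+,\ \min\{x+q,\max\{x,k\}\}\,\big).$$

Such a map $\Phi$ is order preserving and conserves the sum of the coordinates. Thus

$$\|[\Phi(X)-\Phi(Z)]^+\|\le\|\Phi(X\vee Z)-\Phi(Z)\|=\|[X-Z]^+\|.$$

The other daily operations append equal coordinates or delete coordinates. $\square$

We call the arrivals *$\omega$-regular* over a period if $|\sum_{t\in\mathcal I}(d_{jt}-\mu_j)|\le\omega S$ for every class $j$ and every interval $\mathcal I$ of days in that period. The next lemma says that a small perturbation of a profile collects in the front window of the buffer class, where its positive and negative parts cancel. We prove it in Appendix A.

**Lemma 7** *For every $\eta\in(0,1)$, there are an integer $K$ and $\kappa,\omega\in(0,1)$ with the following property. Assume that $S,c\ge1/\omega$, that the arrivals are $\omega$-regular on days $0,\dots,KS-1$, and that $Z_t$ evolves under (6) from a state with $\max_s|Z_0(s)-B^m(s)|\le\kappa$. Then the following statements hold.*

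*(a) We have $\min\{\|[Z_{KS}-B^m]^+\|,\ \|[B^m-Z_{KS}]^+\|\}\le\eta\kappa S$.*

*(b) If $m=M$, then $\|[Z_{KS}-B^m]^+\|\le\eta\kappa S$.*

*(c) If $Z_0=B^m$, then $\|Z_{KS}-B^m\|\le\eta\kappa S$.*

Lemma 6 turns this local statement into a global one, so we never have to follow the dynamics far from a profile.

**Proposition 8** *For every $\gamma\in(0,1)$, there are an integer $K'$ and $\omega>0$ with the following property. If $S,c\ge1/\omega$ and the arrivals are $\omega$-regular on the $K'S$ days before day $t$, then under (6), whatever the earlier state,*

$$\min\{\|[X_t-B^m]^+\|,\ \|[B^m-X_t]^+\|\}\le\gamma S\ \text{ for all }m,\qquad\|[X_t-B^M]^+\|\le\gamma S.$$

**Proof** Apply Lemma 7 with $\eta=\gamma^2/6$. Fix $m$, and let $E_t^+=\|[X_t-B^m]^+\|/S$ and $E_t^-=\|[B^m-X_t]^+\|/S$. Both lie in $[0,1]$. Consider a block of $KS$ days with $\omega$-regular arrivals, and call its first day 0. Comparing $X_t$ with the trajectory that starts from $B^m$, Lemmas 6 and 7(c) give

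$$E^\pm_{KS}\le E_0^\pm+\eta\kappa.$$

Next, compare $X_t$ with the trajectory that starts from $Z_0=B^m+\kappa(X_0-B^m)$. Since $X_0-Z_0=(1-\kappa)(X_0-B^m)$, Lemmas 6 and 7(a) show that, for at least one of the two signs,

$$E^\pm_{KS}\le(1-\kappa)E_0^\pm+\eta\kappa. \tag{9}$$

Multiplying, we obtain $E^+_{KS}E^-_{KS}\le(1-\kappa)E_0^+E_0^-+3\eta\kappa$. After $q$ blocks, the product is at most $(1-\kappa)^q+3\eta$, which is at most $\gamma^2$ for large $q$. This gives the first claim with $K'=qK$. If $m=M$, then (9) holds with the plus sign by Lemma 7(b), and iterating it gives the second claim. $\square$

## 5 COST OF THE PROTECTION LEVEL POLICY

Let *gap* $\ell$ consist of the distances between windows $\ell-1$ and $\ell$, with gap $L+1$ lying beyond the last window. Nothing is booked in a gap, and $B^m=Y_\ell^m$ on gap $\ell$. Let $\bar X_{\ell t}$ be the average of $X_t$ over gap $\ell$, and let

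$$\Lambda_t=\sum_{\ell\text{ beyond cell }2}H_\ell\,(\bar X_{\ell t}-\bar X_{\ell+1,t}).$$

The amount that a calendar day receives in window $\ell$ is the difference between its loads in gaps $\ell$ and $\ell+1$. Hence the total amount booked in a window $\ell>1$ is $\sum_t(\bar X_{\ell t}-\bar X_{\ell+1,t})+O(S)$. At most $T+S$ units are booked in all, so (7) yields

$$\text{holding cost per day}\le\varepsilon+\langle\Lambda\rangle+o(1). \tag{10}$$

Choose a small $\gamma$, and take $K'$ and $\omega$ from Proposition 8. Call day $t$ *regular* if $t>(K'+1)S$ and the arrivals are $\omega$-regular on the $(K'+1)S$ days before it.

**Lemma 9** *Suppose that $\gamma$ is small enough, $c\ge1/\omega$ and $S$ is large enough. Then on every regular day $t$ there is a milestone $m$ for which the following statements hold.*

*(a) We have $|w_t-\bar w^m|\le2\varepsilon$.*

*(b) We have $\Lambda_t\le F(\bar w^m)+3\varepsilon$.*

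*(c) Only class $N$ can be rejected, and only if $m=M$.*

*(d) We can have $I_t>0$ only if $m=1$.*

**Proof** Let $m$ be the smallest index with $\|[X_t-B^m]^+\|\le\gamma S$. By Proposition 8, this index exists, and $\|[B^{m-1}-X_t]^+\|\le\gamma S$ if $m>1$. Part (a) follows from (8).

For (b), each gap in the definition of $\Lambda_t$ contains at least $S/C$ days, and $Y^m_\ell-Y_\ell^{m-1}\le\delta$. Thus

$$Y^m_\ell-\delta-C\gamma\le\bar X_{\ell t}\le Y^m_\ell+C\gamma.$$

When $m=1$, the lower bound holds because $Y^1_\ell=0$ beyond cell 2. Part (b) now follows from (7) for small $\gamma$.

For (c), unless $j=N$ and $m=M$, statement (S.3) shows that $B^m$ leaves at least $S/C$ units of capacity open to class $j$ just beyond its front marker. The state $X_t$ then leaves at least $(1/C-\gamma)S>\bar d$ units, and no other class can take them.

For (d), suppose that $I_t>0$. Let $t'\ge t-S$ be the day on which calendar day $t$ reached the far end of window 1. The limit in this window is 1, so class 1 has booked nothing beyond calendar day $t$ since day $t'$. Take an integer $D\ge S/C$ such that window 1 and gap 2 each contain more than $D+1$ days. On day $t'$, the $D$ calendar days after $t$ were in gap 2, where $B^M=1-2\delta$. By Proposition 8, their total load was at most $(1-2\delta)D+\gamma S$. On day $t$, they have the same loads and lie where every profile equals 1. Hence $\|[B^{m'}-X_t]^+\|\ge2\delta D-\gamma S>\gamma S$ for all $m'$, which forces $m=1$. $\square$

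**Proof of Theorem 1** Fix $\varepsilon$, the design, $\gamma$, $K'$ and $\omega$ in this order. Use the protection levels (6) with $c\ge c_0=\lceil1/\omega\rceil$, and let $S\to\infty$.

By (A.1), Hoeffding's inequality and a union bound over intervals, the probability that a day $t>(K'+1)S$ is not regular is exponentially small in $S$. A single day contributes $O(S)$ to the total cost and to each of the sums averaged in (4). By (A.4), the days that are not regular therefore contribute $o(1)$ to all the averages.

Let $\varpi$ be a common modulus of continuity of $F$, $U$ and $G$, evaluated at $3\varepsilon$. On a regular day, Lemmas 2 and 9 and (8) give $G(w_t)\le\varpi$. They also give $U(w_t)\le\varpi$ when $I_t>0$, and $\beta-U(w_t)\le\varpi$ when $R_t>0$. By Lemma 3,

$$\langle F(w)\rangle+\beta r\le v^*+\varpi\,(1+|\theta|+2r)+o(1)(1+r). \tag{11}$$

When $\varepsilon$ is so small that $\varpi<\beta/4$, this shows that $\limsup r\le\bar r$ for a constant $\bar r$ that does not depend on $\varepsilon$.

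By (10) and Lemma 9, the holding cost per day is at most $\langle F(w)\rangle+\varpi+4\varepsilon+o(1)$. By Lemma 9(c), the penalty cost per day is $\beta r+o(1)$. Together with (11), we obtain

$$\limsup_{S\to\infty}J(\lambda)\le v^*+4\varepsilon+\varpi\,(2+|\theta|+2\bar r).$$

The right side tends to $v^*$ as $\varepsilon\to0$, which proves the second statement of the theorem. The first statement follows from Proposition 4 and $J^*\le J^{PL}$. $\square$

## 6 CONCLUSIONS

We showed that, under the heavy traffic assumptions (A.1)-(A.4) and with divisible or small jobs, restricting attention to static protection levels costs a vanishing fraction of the optimal cost. This holds for any fixed number of classes and without convexity of the holding costs. The loads on the calendar already carry the information about the backlog that an optimal policy needs, and suitable protection levels can act on it.

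Our construction is meant to establish what the policy class can achieve, and its constants are not tuned for short booking horizons. Several questions remain open. We do not know the best rate at which $J^{PL}-J^*$ vanishes, or what integer protection levels can achieve when a day holds only a few jobs. Our protection levels withhold capacity even from the highest priority class, and we have not determined when nested protection levels suffice. Finally, Theorem 1 concerns the best protection levels. It does not say that a stochastic approximation method finds them.

## A TECHNICAL APPENDIX: LEMMA 7

We fix a milestone, drop the superscript $m$ and let $s_\ell=\lfloor\xi_\ell S\rfloor$. Let $\rho=\max_s|Z_0(s)-B(s)|\le\kappa$ and $\alpha=\rho+\omega$. We take $\alpha$ to be small and choose $K$, $\kappa$ and $\omega$ at the end. The constants $C$, $C_1$ and $C_2$ do not depend on these choices. Since $S,c\ge1/\omega$, the rounding errors and all terms of order $1/S$ are at most $C\omega$.

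The *room* of a calendar day in a window is the positive part of its rounded limit minus its load. A day with no room is *saturated*. The limit of a day cannot increase as the day moves through a window, so a saturated day remains saturated until it leaves that window.

A calendar day is *old* for an active window $\ell$ if its distance on day 0 is less than $s_\ell$, and it is *new* for $\ell$ otherwise. An old day that lies in $\ell$ on day 0 has a load within $\rho$ of $Y_\ell$ and a limit of at most $Y_\ell$. It therefore leaves $\ell$ with a load within $\rho$ of $Y_\ell$. The bookings on old days total at most $\rho S$, and all of them occur before day $S$.

For class $j$ with front window $a$, let $\Gamma_j(t)$ be the first new day that has not been saturated in $a$ by the start of day $t$. Write its distance on day $t$ as $s_a+Sz_j(t)$, so that $z_j(0)=0$.

Fix a small constant $\zeta>0$ such that, inside each active window, $k$ is affine within $2\zeta$ of the marker. Consider the following conditions.

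(B.1) We have $|z_j|\le\zeta$ for all $j$.

(B.2) Nothing has been booked in an inactive window.

(B.3) No new day has left the final flat stretch of a rear window unsaturated.

Let $t^*$ be the first day at whose start one of these conditions fails, or $KS$ if this is earlier. We derive estimates up to day $t^*$ and show that the conditions still hold on that day, so that $t^*=KS$.

**Step 1 (Entry loads)** Jobs take the earliest room. Hence, in an active window, the days after the first unsaturated new day have received nothing in that window. For a day in an inactive window $\ell$, or a new day in an active window $\ell$, define its *entry error* as the absolute difference between $Y_{\ell+1}$ and its load on entering $\ell$. If the day is already in $\ell$ on day 0, then we use its initial load.

We show by induction on $t<t^*$ that the entry errors are at most $C(\alpha+\zeta)$. Suppose that this holds up to day $t$. For small $\alpha$ and $\zeta$, the windows in (S.2) then have no room. Also, an untouched new day in an active window $\ell$ has room at least $f_\ell/2$ if it is within $2\zeta S$ of a front marker or on the final flat stretch of a rear window.

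Consequently, the class $j$ jobs that reach the new days of its front window are all booked within $C$ days of $\Gamma_j(t)$. The only exception is class $N$ when $m=M$. In that case, we always have $z_N\le0$, the jobs that pass the far end are rejected by (S.3), and a rejection on day $t$ implies $z_N(t+1)=0$. Thus (B.2) is preserved and

$$|z_j(t+1)-z_j(t)|\le C/S. \tag{12}$$

A new day receives bookings in a front window $a$, and becomes saturated there, only while it is within $C$ days of $\Gamma_j$. Since $k$ is Lipschitz in the window, a new day that is saturated in $a$ on day $t$ satisfies

$$|\text{load}-Y_a|\le C\omega+C\max_{[t-S]^+\le t'\le t}|z_j(t')|. \tag{13}$$

For the front window of the buffer class, the right side can be replaced with $\omega$ because the limit is flat. The same is true for rear windows by (B.3).

By (B.2), loads do not change between consecutive active windows. Every entry load is therefore an initial load, the zero load of a day that has just joined the horizon, or the load with which the day left the next farther active window. This completes the induction. It also shows that, on day $t$, the entry errors in the active windows of class $j$ are at most

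$$e_j(t)=\rho\,\mathbf 1(t<S)+C\omega+C\sum_{j'}\ \max_{[t-S]^+\le t'\le t}|z_{j'}(t')|, \tag{14}$$

where the sum is over the classes $j'\to j$ other than the buffer class.

**Step 2 (Rear windows)** Fix a class $j$, and let $f$ be the flow of its front window. Let $\tilde d_t$ be its arrivals on day $t$ less its bookings on old days. Let $\chi_t$ be the total room, at the start of day $t$, of the days at the far ends of its rear windows. By (S.1), we have $|\chi_t-(\mu_j-f)|\le Ce_j(t)$. For small $\alpha$ and $\zeta$, this gives $\chi_t\le\mu_j-f/2$.

Let $V_t$ be the total room on the new days in these rear windows after the bookings of day $t$. By (B.3), we have $V_t=[V_{t-1}+\chi_t-\tilde d_t]^+$ with $V_{-1}=0$. Thus $V_t$ is the largest sum of $\chi-\tilde d$ over an interval $\mathcal I$, possibly empty, that ends on day $t$. Such a sum is at most

$$-\tfrac12f\,|\mathcal I|+\omega S+\rho S\,\mathbf 1(\mathcal I\text{ contains a day before }S).$$

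Hence $V_t\le\alpha S$ for all $t$, and $V_t\le\omega S$ for $t\ge2S-1$.

In a rear window $\ell$, all unsaturated new days but the first have room at least $f_\ell/2$. They therefore occupy at most the farthest $CV_t+1$ positions, and (B.3) is preserved for small $\alpha$.

The amount that reaches the new days of the front window is $o_t=\tilde d_t-\chi_t+V_t-V_{t-1}$. Fix a day $t_0$ and a number $e\ge\omega$ that bounds $e_j(t)$ for $t_0\le t<t^*$. For $t_0\le t_1<t_2\le t^*$, we obtain

$$\Big|\sum_{t=t_1}^{t_2-1}(o_t-f)\Big|\le C_1e\,(t_2-t_1)+\Omega S, \tag{15}$$

where $\Omega=2\alpha$ in general and $\Omega=2\omega$ if $t_0\ge2S$.

**Step 3 (Front windows)** Let $\Delta=z_j(t_2)-z_j(t_1)$, so that $\Gamma_j(t_2)-\Gamma_j(t_1)=t_2-t_1+S\Delta$. If there are no rejections, then the amounts $o_{t_1},\dots,o_{t_2-1}$ are booked on calendar days $\Gamma_j(t_1),\dots,\Gamma_j(t_2)$. The days strictly between these two receive all of their bookings in this window during this period.

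Suppose first that $j$ is not the buffer class. Take $\nu\ge0$, and assume that $C_1e+\nu\le f/2$. Since $k$ has a positive slope at the marker, we can choose $C_2$ so that $\bar z=C_2(e+\nu)$ has the following two properties.

If $z_j\ge\bar z$ throughout $[t_1,t_2]$, then each day strictly between $\Gamma_j(t_1)$ and $\Gamma_j(t_2)$ receives at least $f+C_1e+\nu$. By (15),

$$(t_2-t_1+S\Delta-1)(f+C_1e+\nu)\le(f+C_1e)(t_2-t_1)+\Omega S,$$

so that $\Delta\le C\Omega-\nu(t_2-t_1)/(2S)$.

If $z_j\le-\bar z$ throughout $[t_1,t_2]$, then each of the days $\Gamma_j(t_1),\dots,\Gamma_j(t_2)$ receives at most $f-C_1e-\nu$ during the period. By (15),

$$(t_2-t_1+S\Delta+1)(f-C_1e-\nu)\ge(f-C_1e)(t_2-t_1)-\Omega S,$$

so that $\Delta\ge-C\Omega+\nu(t_2-t_1)/(2S)$.

We apply these bounds from the start of the current excursion of $z_j$ outside $(-\bar z,\bar z)$, or from $t_0$ if the excursion began earlier. Using (12), we obtain, for $t_0\le t\le t^*$,

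$$|z_j(t)|\le\max\Big\{C_2(e+\nu),\ |z_j(t_0)|-\frac{\nu(t-t_0)}{2S}\Big\}+C\Omega. \tag{16}$$

Suppose now that $j$ is the buffer class, and take $t_0=0$. Each saturated new day receives an amount within $2e$ of $f$, and no new day receives more than $f+2e$. The same count gives $|\Delta|\le C\Omega+Ce(t_2-t_1)/S$ over any period without rejections. Starting from the last day on which $z_j=0$, we get

$$|z_j(t)|\le C(\alpha+eK)\quad\text{for }t\le t^*. \tag{17}$$

**Step 4 (Confinement)** By (S.4), we can order the classes other than the buffer class so that $j'$ precedes $j$ whenever $j'\to j$. Going through them in this order and using (14) and (16) with $t_0=0$ and $\nu=0$, we obtain $|z_j(t)|\le C\alpha$ for all of them and all $t\le t^*$. Then (14) and (17) give $|z_j(t)|\le CK\alpha$ for the buffer class. If $CK\alpha\le\zeta$, then (B.1) also holds on day $t^*$. Therefore $t^*=KS$.

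**Step 5 (Decay and cancellation)** Let $\nu=\eta'\kappa$ for some $\eta'\in(0,1)$, and assume that $\omega\le\nu$. We go through the same classes in the same order. Suppose that the classes before $j$ satisfy $|z_{j'}|\le C\nu$ from day $t'$ on. From day $t_0=t'+2S$ on, we can take $e\le C\nu$ by (14), and $\Omega=2\omega$. Since $|z_j(t_0)|\le C\kappa$, inequality (16) gives $|z_j|\le C\nu$ after at most $CS/\eta'$ further days. Taking $K=\lceil C/\eta'\rceil$ with $C$ large enough, all classes other than the buffer class therefore satisfy $|z_j(t)|\le C\nu$ for $(K-1)S\le t\le KS$.

Consider the state on day $KS$. By Step 1, the load of every day is within $C\nu$ of $B$, with three kinds of exceptions.

- The unsaturated days in rear windows. There are at most $C\omega S$ of them by Step 2.
- The days between $\Gamma_j$ and the marker, inclusive, in the front windows of the classes other than the buffer class. There are at most $C\nu S$ of them.
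- The days between $\Gamma_j$ and the marker, inclusive, in the front window of the buffer class. Apart from the two end days, $Z_{KS}-B$ is within $C\nu$ of $f$ on all of these days if $z_j(KS)>0$, and within $C\nu$ of $-f$ on all of them if $z_j(KS)<0$. Here $f$ is the flow of this window.

Up to an error of $C\nu S$ in the $\ell_1$ norm, the vector $Z_{KS}-B$ thus has a single sign, which is the sign of $z_j(KS)$ for the buffer class. This proves (a) when $C\eta'\le\eta$. It also proves (b), since $z_N\le0$ when $m=M$.

For (c), we have $\rho=0$ and $\alpha=\omega$. The same description of the state, with the bounds of Step 4, gives $\|Z_{KS}-B\|\le CK\omega S$.

It remains to choose the parameters. We first choose $\eta'$ with $C\eta'\le\eta$, which determines $K$. We next choose $\kappa$ so small that $2CK\kappa\le\zeta$ and all the smallness conditions above hold for $\alpha\le2\kappa$ and $\nu\le\kappa$. Finally, we choose $\omega\le\min\{\eta'\kappa,\ \eta\kappa/(CK)\}$. $\square$
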